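# The short step method with quadrature weights can need exponentially many steps on geometric meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study box constrained optimal control of the Poisson equation, where the control is stored at the $M$ Gauss points of a finite element mesh and the logarithmic barrier is integrated by the Gauss rule. We ask whether the resulting central path can be followed in polynomially many steps, and show that in general it cannot. For every fixed degree $p\ge2$ and shape-regular geometric meshes of a square with sufficiently mild grading, we construct mesh dependent desired states with the following property. If the regularization parameter is at most $2^{-CM}$, one particular reduction of the barrier parameter by the factor $256$ takes $2^{cM}$ smoothed Newton steps. This holds for every run that stays in a wide neighborhood of the path and divides the barrier parameter by at most $16$ per step. Adding $|\Omega|/M$ to each barrier weight lowers the count to $O(\sqrt M)$ on every mesh.

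**Keywords.** Optimal control, control constraints, interior point method, geometric meshes, iteration complexity.

**MSC classification.** 90C51, 90C60, 49M37, 65N30

## 1 Introduction

Given a polygon $\Omega\subset\mathbb R^2$, a number $\nu>0$ and $y_d\in L^2(\Omega)$, consider the problem

$$
(P)\quad\begin{cases}\text{minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}\\ -\Delta y=u\text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\\ -1\le u\le1 .\end{cases}
$$

Interior point methods for $(P)$ are analyzed in function space in [12, 14, 16]. Wachsmuth and Wurst [15] combine a short step method with $hp$ finite elements. They store the control at the $M$ Gauss points and follow each Newton step by a pointwise smoothing step. Since the barrier is an integral, the bounds at a point $x$ enter it with the quadrature weight $\omega_x$.

For equal weights, the theory of self-concordance [9] shows that $O(\sqrt M)$ Newton steps halve the barrier parameter $\mu$. For quadrature weights it only gives $O(\sqrt{|\Omega|/\min\omega_x})$. At a fixed polynomial degree, the two bounds agree on quasi-uniform meshes. On the geometric meshes typical of $hp$-FEM, the second is exponential in $M$. This raises a question that does not seem to have been asked:

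*Is this only a weakness of the estimate, or can a geometric mesh make the short step method exponentially slow?*

One might expect the former, because the Hessian is prescribed by the Laplacian and tiny elements carry almost no mass. We prove the latter. For fixed $p\ge2$, mildly graded geometric meshes, exponentially small $\nu$ and a suitable $y_d$, following the central path takes $2^{cM}$ steps (Theorem 3.2). This is sharp up to the value of $c$. The cause lies in the weights: with $\omega_x+|\Omega|/M$ in the barrier, the same algorithm solves the same problems in polynomially many steps (Corollary 3.3).

The closest earlier results are those of Deza, Nematollahi, Peyghami and Terlaky [4, 5]. They bend the central path along all vertices of a Klee–Minty cube by exponentially many redundant constraints, which amounts to an exponentially weighted barrier. Exponential bounds for tailored linear programs are proved in [1, 2], where the turns are spread over an exponentially long range of $\ln\mu$. See also [8] for Markov decision processes and [6] for regularization paths. All these constructions choose the matrix of the problem. Here the Hessian and the weights come from a standard discretization, the bounds are constant, and only the linear term is designed. We also have to treat the smoothing step, which does not move along a straight line. For active set methods, iteration counts that double with each uniform refinement are studied in [11]. That growth is algebraic in the number of unknowns.

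Our proof uses the fact that, in two dimensions, dipoles on widely separated scales interact strongly although their quadrature weights are very different. We arrange dipoles so that the optimality system iterates the tent map $\xi\mapsto3|\xi|-2$, starting from a multiple of $\sqrt\mu$. Producing oscillations by composing tent maps is an idea known from [13].

Section 2 defines the discrete barrier problem. In section 3 we prove the upper bound and state the lower bound. Section 4 provides estimates for discrete dipoles, section 5 constructs the example, and section 6 counts the steps.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_D$ for the norm of $L^2(D)$, and $a(v,w)=(\nabla v,\nabla w)$. For $x\in\mathbb R^2\setminus\{0\}$ we put $\hat x=x/|x|$, and $x^\perp$ is $x$ turned by $+90^\circ$. A function is *odd* if $v(-x)=-v(x)$. Scalar functions act on vectors componentwise.

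## 2 The discrete barrier problem and central path

Let $V_h\subset H_0^1(\Omega)$ be a finite element space. Let $X$ be a set of $M$ integration points with weights $\omega_x>0$ that sum to $|\Omega|$. On $\mathbb R^X$ we use $\langle u,v\rangle=\sum_x\omega_xu_xv_x$ and the corresponding discrete $L^r$-norms $\|\cdot\|_r$.

Define $A_h:V_h\to V_h$ by $(A_hv,w)=a(v,w)$, and let $A_h^{-1}f$ denote the Galerkin solution for $f\in L^2(\Omega)$. The state $Su\in V_h$ solves
$$a(Su,v)=\sum_x\omega_xu_xv(x)\qquad\forall v\in V_h.$$
Then $S^*f=(A_h^{-1}f)|_X$. We put $T=S^*S$ and $q(u)=S^*(Su-y_d)$.

Let $b(u)=-\ln(1+u)-\ln(1-u)$. For barrier weights $w_x\ge\omega_x$ we consider

$$
(P_\mu^h)\qquad\text{minimize }\ \tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|_2^2+\mu\sum_xw_x\,b(u_x).
$$

The choice of [15] is $w=\omega$. With $\varrho=w/\omega$, the unique solution $u_\mu\in(-1,1)^X$ is characterized by

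$$
F_\mu(u):=\beta_\mu(u)+q(u)=0,\qquad\beta_\mu(u):=\nu u+\mu\varrho\,b'(u).\tag{2.1}
$$

The minimizer over $[-1,1]^X$ without barrier is denoted by $u^*$. For $|u|<1$ and $|v|\le1$ we have

$$
|b'(u)|\le(1-|u|)^{-1}\le\sqrt{b''(u)},\qquad b'(u)(v-u)\le1.\tag{2.2}
$$

**Definition 2.1.** For $\Gamma\ge1$, the neighborhood $\mathcal N_\Gamma(\mu)$ consists of all $u\in(-1,1)^X$ for which there is a $v$ with
$$
\Gamma^{-1}\le\frac{1\pm v_x}{1\pm u_{\mu,x}}\le\Gamma\quad\forall x\in X,\qquad\|u-v\|_1\le\Gamma\sqrt\mu .
$$

This combines the relative measure of proximity used in finite dimensions with a distance of order $\sqrt\mu$, as in [15, Theorem 3.6].

## 3 The short step method

### 3.1 The iteration

On a fixed mesh, the method of [15] reads as follows. The sign in the smoothing step is the one dictated by (2.1).

> **Algorithm 1.** Given $u^0\in(-1,1)^X$ and $\mu_0>0$, repeat for $k=0,1,\dots$
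> 1. Solve $(\beta'_{\mu_k}(u^k)+T)\,\delta u=-F_{\mu_k}(u^k)$.
> 2. Set $u^{k+1}=\beta_{\mu_k}^{-1}(-q(u^k+\delta u))$.
> 3. Pick $\sigma_k\in[1/16,1]$ and set $\mu_{k+1}=\sigma_k\mu_k$.

The limit $1/16$ is the value of $\sigma_{min}$ in [15], and $\sigma_k=1$ allows additional corrector steps. A step from $u$ to $u^+$ with parameter $\mu$ satisfies

$$
\beta_\mu(u^+)=\beta_\mu(u)+\beta_\mu'(u)\delta u,\qquad F_\mu(u^+)=T(u^+-u-\delta u).\tag{3.1}
$$

### 3.2 An upper bound

Put
$$
W=\sum_xw_x,\qquad\Lambda=\sup_{\|f\|=1}\|S^*f\|_\infty^2,\qquad\vartheta=\max\Big\{1,\ W\min\Big\{\frac1{\min_xw_x},\frac\Lambda\nu\Big\}\Big\}.
$$

The following proof adapts the usual short step argument to the smoothing step. The mixed norm in it, and the device of giving all weights a common lower bound, follow [7].

**Theorem 3.1.** *Let $u^0=0$, $\mu_0\ge16\sqrt\vartheta\,\|S^*y_d\|_\infty$ and $\sigma_k^{-1}=1+1/(24\sqrt\vartheta)$. Then for all $k\ge0$*
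$$
u^{k+1}\in\mathcal N_2(\mu_k),\qquad\|u^{k+1}-u^*\|_2\le2\sqrt{\mu_kW/\nu}.
$$

*Proof.* Let $\|f\|_w^2=\sum_xw_xf_x^2$ and $\|f\|_*=\max\{\|f\|_\infty,\sqrt{\vartheta/W}\,\|f\|_w\}$. Then $\|f\|_*\le\sqrt\vartheta\|f\|_\infty$. At a pair $(u,\mu)$ put
$$D=\beta_\mu'(u),\qquad H=(D/(\mu\varrho))^{1/2},\qquad P=H(D+T)^{-1}TH^{-1}.$$
With $\tilde T=D^{-1/2}TD^{-1/2}$ we have $\varrho^{1/2}P\varrho^{-1/2}=(I+\tilde T)^{-1}\tilde T$. Hence $P$ is self-adjoint for $\|\cdot\|_w$ and $0\le P\le I$. Since $T_{xx}\le\omega_x\Lambda$, its diagonal satisfies $P_{xx}\le\min\{1,\omega_x\Lambda/\nu\}\le w_x\vartheta/W$. The Cauchy–Schwarz inequality gives $|(Pf)_x|\le(P_{xx}/w_x)^{1/2}\|f\|_w$, so $\|Pf\|_*\le\|f\|_*$.

If $F_\mu(u)=Tr+f$, then $H\delta u=-PHr-(I-P)(f/(\mu\varrho H))$. Therefore
$$
\zeta:=\|H\delta u\|_*\le\|Hr\|_*+2\sqrt\vartheta\,\|f/(\mu\varrho H)\|_\infty.\tag{3.2}
$$

We show by induction that $\zeta\le1/8$ in every step. For the first step, take $r=0$ and $f=-S^*y_d$.

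Now suppose $\zeta\le1/8$, and put $z=H|\delta u|$ and $y=H|u^+-u|$. By (2.2), a displacement of length $s/H$ changes $1\pm u$ by a factor in $[1-s,1+s]$. It thus changes $\beta'_\mu$ by a factor of at least $(1+s)^{-2}$ and, if $s<1$, at most $(1-s)^{-2}$. Integrating and using (3.1), we obtain
$$z/(1+z)\le y\le z/(1-z)\le1/7.$$
As $u^+-u$ and $\delta u$ have the same sign, $r^+=u^+-u-\delta u$ satisfies $H|r^+|\le\frac87z^2$. At the new pair $(u^+,\sigma\mu)$ we have $H^+\le\frac76\sigma^{-1/2}H$, so $\|H^+r^+\|_*\le2\zeta^2$. Moreover, $F_{\sigma\mu}(u^+)=Tr^+-(1-\sigma)\mu\varrho b'(u^+)$. Now (2.2) and (3.2) yield
$$
\zeta^+\le2\zeta^2+2\sqrt\vartheta\,(\sigma^{-1}-1)\le\tfrac1{32}+\tfrac1{12}<\tfrac18 .
$$

To estimate the distance to the path, continue from $u^{k+1}$ with $\mu=\mu_k$ frozen. Then $\zeta^+\le2\zeta^2$, and the numbers $\|y\|_\infty$ of these further steps sum to less than $1/25$. The iterates therefore converge to an interior point, which is $u_\mu$ by (3.1). This gives $u^{k+1}\in\mathcal N_2(\mu)$. Since $\nu\le\mu\varrho H^2$, it also gives $\nu\|u^{k+1}-u_\mu\|_2^2\le\mu W$. Finally, the optimality conditions and (2.2) imply
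$$\nu\|u_\mu-u^*\|_2^2\le\mu\langle\varrho b'(u_\mu),u^*-u_\mu\rangle\le\mu W.\qquad\square$$

### 3.3 The lower bound

From now on $\Omega=(-1,1)^2$. For integers $m,L\ge1$ put
$$Q_l=(-2^{-l},2^{-l})^2,\qquad R_l=Q_l\setminus\overline{Q}_{l+1}\quad(0\le l<L),\qquad R_L=Q_L.$$
The mesh $\mathcal T_L$ tiles each $R_l$ by squares of side $2^{-l}/(2m)$. It is shape-regular and has at most one hanging node per edge. The space $V_h$ consists of the continuous piecewise $\mathbb Q_p$ functions that vanish on $\partial\Omega$. As in [15], each element carries $(p+1)^2$ Gauss points. Thus
$$M=(p+1)^2m^2(12L+16).$$

**Theorem 3.2.** *There is an absolute constant $m_0$ such that for all $m\ge m_0$ and $p\ge2$ there are $c,C>0$ with the following property. For every sufficiently large $L$ there exist $y_d\in V_h$ with $\|y_d\|\le C$ and $\bar\mu\in[2^{-8L},C2^{-8L}]$ such that, for $w=\omega$, $0<\nu\le2^{-8L}$ and $1\le\Gamma\le2^{cM}$:*

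*(a) If a run of Algorithm 1 satisfies $\mu_0\ge4\bar\mu$, $\mu_N\le\bar\mu/64$ and $u^{k+1}\in\mathcal N_\Gamma(\mu_k)$ for $0\le k\le N$, then $N\ge2^{cM}$.*

*(b) Every polygonal line from $\mathcal N_\Gamma(4\bar\mu)$ to $\mathcal N_\Gamma(\bar\mu/64)$ within $\bigcup_{\bar\mu/64\le\mu\le4\bar\mu}\mathcal N_\Gamma(\mu)$ has at least $2^{cM}$ segments.*

Part (b) applies to any method that follows the path by straight steps, whatever its search directions. The proof occupies sections 4 to 6.

**Corollary 3.3.** *Consider the problems of Theorem 3.2 with $\nu=2^{-8L}$.*

*(i) For $w=\omega$, there is a run as in (a) with $\Gamma=2$ and $N\le2^{CM}$.*

*(ii) For $w_x=\omega_x+|\Omega|/M$, Algorithm 1 with the parameters of Theorem 3.1 reaches $\|u^k-u^*\|_2\le\varepsilon<1$ within $C\sqrt M\,(M+\ln(1/\varepsilon))$ steps.*

*Proof.* The oscillation of $v\in V_h$ on an element $K$ is at most $C\|\nabla v\|_K$, and there are $O(L)$ elements. Hence $\Lambda\le CL$. Now apply Theorem 3.1 with $\mu_0=C\sqrt{\vartheta L}$. In case (i) we have $\vartheta\le C4^L$, and in case (ii) we have $\vartheta\le2M$. $\square$

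**Remark 3.4.** On any mesh, the modified weights give $\vartheta\le\min\{2M,\,1+2|\Omega|\Lambda/\nu\}$. They therefore retain a mesh independent step size for fixed $\nu$ whenever $\Lambda$ stays bounded. Theorem 3.1 and $\Lambda\le CL$ also show that Theorem 3.2 can only hold for exponentially small $\nu$.

In Theorem 3.2 the mesh is prescribed and $y_d$ depends on it. We do not claim that the adaptive refinement of [15] would generate this mesh, nor that methods which leave the central path are slow.

## 4 Dipoles on geometric meshes

Constants $c,C$ may depend on $p$ and $m$, but never on $L,\nu,\mu$. For $x\in X\cap R_k$, both $|x|$ and $\sqrt{\omega_x}$ are comparable to $2^{-k}$. We use the cutoff
$$\chi(x)=\prod_{i=1}^2\min\{1,\,2(1-|x_i|)_+\},$$
which is bilinear on each element and equals $1$ on $Q_1$.

### 4.1 Discrete harmonic functions

We call $v\in V_h$ *discrete harmonic* in $Q_l$ if $a(v,\phi)=0$ for all $\phi\in V_h\cap H_0^1(Q_l)$. Let $\gamma_k(v)$ be the mean of $\nabla v$ over $Q_k$, and put
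$$\mathcal E_k(v)=2^k\|\nabla v-\gamma_k(v)\|_{Q_k}.$$
The next lemma combines superapproximation [10] with a compactness argument in the manner of [3].

**Lemma 4.1.** *Let $m$ exceed a suitable absolute constant. If $v$ is odd and discrete harmonic in $Q_l$, then $\mathcal E_k(v)\le C2^{l-k}\mathcal E_l(v)$ for $l\le k\le L$.*

*Proof.* Let $v$ be odd and harmonic in $Q_0$ with $\|\nabla v\|\le1$. Its gradient is even, so interior estimates give $\mathcal E_s(v)\le C_04^{-s}$ for $s\ge1$, with an absolute $C_0$. Fix $s$ with $C_04^{-s}<2^{-s}$.

Since $\mathcal E_{k+1}\le2\mathcal E_k$, it suffices to prove $\mathcal E_{l+s}\le2^{-s}\mathcal E_l$ in the discrete case, for $l+s\le L$. Suppose this fails along a sequence with $m_i\to\infty$ and arbitrary degrees. After rescaling $Q_l$ to $Q_0$, subtracting linear functions and normalizing, we have odd discrete harmonic functions $v_i$ on $Q_0$, without boundary conditions, such that
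$$\|\nabla v_i\|=1,\qquad\mathcal E_s(v_i)>2^{-s}.$$
A subsequence converges to an odd $v$, weakly in $H^1$ and strongly in $L^2$. Testing with bilinear interpolants of smooth functions shows that $v$ is harmonic.

Consider the projection $\mathbb P_{p+1}\to\mathbb P_p$ that sends the Legendre polynomial $P_{p+1}$ to $P_{p-1}$. It preserves endpoint values and is $L^2$-bounded uniformly in $p$. It does not increase the $H^1$-seminorm, because $(P_{p+1}-P_{p-1})'=(2p+1)P_p$. Let $\mathcal I$ be its elementwise tensor product.

The function $\mathcal I(\chi v_i)$ is an admissible test function. Indeed, it equals $v_i$ on $\overline Q_1$, and the mesh is conforming in $R_0$. With element means $\chi_K$ and $v_{i,K}$ we have
$$(1-\mathcal I)(\chi v_i)=(1-\mathcal I)\big[(\chi-\chi_K)(v_i-v_{i,K})\big]\quad\text{on }K.$$
The gradient of this function has norm $O(1/m_i)\|\nabla v_i\|_K$, with an absolute constant. Hence
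$$
\int\chi|\nabla v_i|^2=-\int v_i\nabla\chi\cdot\nabla v_i+O(1/m_i)\ \to\ -\int v\nabla\chi\cdot\nabla v=\int\chi|\nabla v|^2 .
$$
So $\nabla v_i\to\nabla v$ strongly in $L^2(Q_1)$. This gives $\mathcal E_s(v)\ge2^{-s}$, a contradiction. $\square$

### 4.2 The Gram matrix

Define odd functions $G_x\in V_h$ for $x\in X$, and $\Phi\in V_h^2$, by
$$
a(G_x,v)=\frac{v(x)-v(-x)}{2|x|},\qquad a(\Phi,v)=\gamma_L(v)\qquad\forall v\in V_h .
$$

**Lemma 4.2.** *For $0\le k,l\le L$ and $x\in X\cap R_k$,*
$$
\|G_x-1_{\{l<k\}}\,\hat x\cdot\Phi\|_{R_l}\le C2^{-|k-l|}.\tag{4.1}
$$
*Moreover, $\int_{R_l}\Phi\Phi^\top=\eta_lI$ with $\eta_l\le C$, and $\eta_l\ge c$ for $l<L$. In particular, $\|G_x\|\le C\sqrt L$.*

*Proof.* Let $f$ be odd and supported in $R_l$ with $\|f\|=1$, and let $v=A_h^{-1}f$. Since $v$ is odd, Poincaré's inequality on $Q_l$ gives $\|\nabla v\|\le C2^{-l}$. Thus $|\gamma_k|+\mathcal E_k\le C2^{k-l}$ for $k\le l+1$. For $k\ge l+1$, Lemma 4.1 gives $\mathcal E_k\le C2^{l-k}$. Since $|\gamma_{k+1}-\gamma_k|\le C\mathcal E_k$, we conclude that
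$$
|\gamma_L|\le C,\qquad|\gamma_k-1_{\{l<k\}}\gamma_L|+\mathcal E_k\le C2^{-|k-l|}.
$$
For $x\in X\cap R_k$, an inverse estimate and Poincaré's inequality give $|v(x)-\gamma_k\cdot x|\le C2^{-k}\mathcal E_k$. As $(G_x,f)=v(x)/|x|$ and $(\Phi,f)=\gamma_L$, duality yields (4.1) and $\|\Phi\|_{R_l}\le C$.

The symmetry of the mesh gives $\Phi(x^\perp)=\Phi(x)^\perp$. So the symmetric matrix $\int_{R_l}\Phi\Phi^\top$ commutes with the quarter turn and is a multiple of $I$. For $l<L$, test the first component of $\Phi$ with $v(x)=\chi(2^lx)x_1$, which lies in $V_h$ since $p\ge2$. Inverse estimates give
$$
1=a(\Phi_1,v)=\int_{\partial Q_{l+1}}\Phi_1n_1+\int_{R_l}\nabla\Phi_1\cdot\nabla v\le C\|\Phi_1\|_{R_l}.\qquad\square
$$

Let $\kappa_{-1},\dots,\kappa_J\ge1$ be given. Put $l_{-2}=0$, and let $l_j$ be the least integer with $\sum_{l_{j-1}\le l<l_j}\eta_l\ge\kappa_j$. Then $l_j-l_{j-1}$ is comparable to $\kappa_j$. If $\sum\kappa_j\le cL$, all $l_j$ exist and are less than $L$. Choose points $x_j\in X\cap R_{l_j}$ and put
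$$
\mathbf G_j=G_{x_j}\hat x_j+G_{x_j^\perp}\hat x_j^\perp,\qquad\mathbf G_{-2}=0,\qquad\Psi_j=\mathbf G_j-\mathbf G_{j-1}.
$$

**Lemma 4.3.** *We have $\int_\Omega\Psi_i\Psi_j^\top=\delta_{ij}\kappa_jI+E_{ij}$, where*
$$|E_{jj}|\le C_*,\qquad|E_{ij}|=|E_{ji}|\le C_*2^{-(l_{j-1}-l_i)/2}\quad(i<j),$$
*and $C_*$ depends only on $p$ and $m$.*

*Proof.* By (4.1),
$$\|\Psi_j-1_{\{l_{j-1}\le l<l_j\}}\Phi\|_{R_l}\le C\big(2^{-|l-l_j|}+2^{-|l-l_{j-1}|}\big).$$
Summing over $l$ proves the claim for $i=j$, because $\sum_{l_{j-1}\le l<l_j}\eta_l=\kappa_j+O(1)$. The same estimate gives $\|\Psi_j\|_{R_l}\le C2^{-\operatorname{dist}(l,[l_{j-1},l_j])}$. For $i<j$ and $s=l_{j-1}-l_i$, it follows that $|E_{ij}|\le C(1+s)2^{-s}$. $\square$

## 5 A central path with exponentially many turns

### 5.1 The data

Call a Gauss point *outer* if it is the one farthest from the origin in its element. By self-similarity and symmetry, there is an angle $0<\varphi\le1/m$ such that each $R_l$ with $l<L$ contains outer points in the directions
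$$
d=(\cos\varphi,\sin\varphi),\qquad d'=(\sin\varphi,\cos\varphi),\qquad e=(1,1)/\sqrt2 .
$$
Put
$$
n=\lfloor c_1L\rfloor,\quad J=3n+1,\quad\theta=\frac{d\cdot d'}{36},\quad Z=\theta^{-n},\quad\kappa_0=C_1n,\quad\kappa_j=\kappa\ \ (j\ne0).
$$

The constants are chosen in the following order. First, $\kappa\ge2$ is large, depending on $p$ and $m$, as required in Lemmas 5.2 and 5.3. Next, $C_1$ is so large that $2^{l_0-l_{-1}}\ge Z^{20}$. Then $c_1$ is so small that $l_J<L$. Finally $L$ is large, so that every factor $CL$ below is smaller than $Z$. Note that $2^{-L}\le Z^{-20}$. From here on $c,C$ may depend on $\kappa$, whereas $c_*,C_*$ do not.

We choose outer points $x_j\in R_{l_j}$ and assign types as follows. All other points of $X$ are called pinned.

| level $j$ | $\hat x_j$ | type of $\pm x_j$ | type of $\pm x_j^\perp$ |
|---|---|---|---|
| $-1$ | $d'$ | switch | pinned |
| $3k-2$, $1\le k\le n$ | $d$ | pinned | free |
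| $3k-1$, $1\le k\le n$ | $e$ | switch | switch |
| $3k$, $0\le k\le n$ | $d'$ | pinned | free |
| $3n+1$ | $d$ | free | free |

The control will be held at a bound at pinned points and will stay far from both bounds at free points. At switches it can approach and leave a bound.

**Lemma 5.1.** *There is an odd $\bar q\in V_h$ that vanishes at all free points and switches, satisfies $|\bar q(x)|\ge c|x|$ at all pinned points, and has $\|A_h\bar q\|\le C\sqrt L$.*

*Proof.* Each element contains at most one point $x$ that is not pinned, and such elements lie in $Q_1$. Let $\psi_x$ be the biquadratic bubble of that element, normalized by $\psi_x(x)=1$. For a linear form $\lambda$ put
$$\bar q=\chi\lambda-\sum_{x\text{ not pinned}}\lambda(x)\psi_x.$$
At a pinned point $x'$, the value of $\bar q$ is either $\chi(x')\lambda(x')$ or $\lambda(x'-\psi_x(x')x)$. As $x$ is outer, $\psi_x(x')\ge1$ and $|x'|<|x|$. So all arguments of $\lambda$ are nonzero. Up to dyadic scaling they belong to a finite set independent of $L$, and we choose $\lambda$ nonzero on this set.

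Finally, $|\nabla\bar q|\le C$. Inverse estimates give $a(\bar q,v)\le C\sum_K\|v\|_K\le C\sqrt L\|v\|$ for $v\in V_h$. $\square$

Define an odd vector $\bar u$ as follows. It equals $-\operatorname{sign}\bar q(x)$ at pinned points and $0$ at free points. It equals $-1$ at the switches $x_j,x_j^\perp$ and $+1$ at their antipodes. With $\tau=2^{-4L}$ and $\omega_*=\omega_{x_{-1}}$, put
$$
\alpha_k=\frac{12\kappa^2}{\kappa_0}\theta^k,\qquad Y_0=-\frac2\kappa\sum_{k=1}^n\alpha_kG_{x_{3k-2}},
$$
$$
y_d=S\bar u-\tau(Z^3A_h\bar q+Y_0),\qquad\bar\mu=\frac{\kappa\tau^2}{2\omega_*}.\tag{5.1}
$$

Then $\alpha_k\ge c/(LZ)$ for $k\le n$, $\|Y_0\|\le C$, and $\tau^2\le\bar\mu\le C\tau^2$. The Gauss rule integrates squares of functions in $V_h$ exactly, so $\|S\bar u\|\le C$ and $\|y_d\|\le C$.

### 5.2 The optimality system

Let $w=\omega$, $0<\nu\le\tau^2$, and
$$\mu=\bar\mu t^2,\qquad t\in[1/32,8].$$
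All estimates below are uniform in $t$. By uniqueness, $u_\mu$ is odd. Define the strengths
$$s_x(u)=2\omega_x|x|(u_x-\bar u_x)/\tau,$$
and write $s_x=s_x(u_\mu)$. Then
$$
Y:=Y_0+\tau^{-1}S(u_\mu-\bar u)=Y_0+\tfrac12\sum_xs_xG_x,\qquad q(u_\mu)_x=\tau\big(Z^3\bar q(x)+|x|(G_x,Y)\big).
$$

For each level define $\mathbf s_j\in\mathbb R^2$ through its components $\hat x\cdot\mathbf s_j$, where $x\in\{x_j,x_j^\perp\}$. This component is $s_x$ if $x$ is not pinned, $-2\alpha_k/\kappa$ if $x=x_{3k-2}$ with $1\le k\le n$, and $0$ otherwise. Put
$$\pi_j=\sum_{i\ge j}\mathbf s_i,\qquad g_j=\int_\Omega\mathbf G_jY.$$
Summation by parts gives
$$
Y=\sum_j\pi_j\cdot\Psi_j+\rho,\qquad\rho=\tfrac12\sum_{x\text{ pinned}}s_xG_x.\tag{5.2}
$$

**Lemma 5.2.** *We have $\sum_j\kappa_j|\pi_j|^2\le C$ and $\|u_\mu-\bar u\|_\infty\le C2^{-L}$. At pinned points, $\omega_x|u_{\mu,x}-\bar u_x|\le C\tau$. For all $j$ and $x\in\{x_j,x_j^\perp\}$,*
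$$
g_j-g_{j-1}=\kappa_j\pi_j+\sum_iE_{ji}\pi_i+O(Z^{-2}),\tag{5.3}
$$
$$
\hat x\cdot g_j=O(Z^{-2})\quad\text{if $x$ is free},\tag{5.4}
$$
$$
s_x>0,\qquad\hat x\cdot g_j=\frac{\kappa t^2\omega_x}{\omega_*s_x}+O(Z^{-2})\quad\text{if $x$ is a switch}.\tag{5.5}
$$

*Proof.* Test (2.1) with $u_\mu-\bar u$. Since $\bar q(x)(u_{\mu,x}-\bar u_x)\ge0$, inequality (2.2) gives $\tau^2(Y,Y-Y_0)\le4\mu+\nu$. Hence $\|Y\|\le C$ and $|(G_x,Y)|\le C\sqrt L$.

At a pinned point, $q(u_\mu)_x$ therefore has the sign of $\bar q(x)$ and modulus at least $c\tau Z^3|x|$. By (2.1), $u_{\mu,x}$ has the sign of $\bar u_x$, and
$$|u_{\mu,x}-\bar u_x|\le C\tau/(Z^3|x|).$$
This proves the claim on pinned points. It also shows $|s_x|\le C\omega_xZ^{-3}$ there, so $\|\rho\|\le C\sqrt LZ^{-3}$. Now (5.3) follows from (5.2) and Lemma 4.3.

The row sums of $(|E_{ij}|)$ are bounded independently of $\kappa$. For large $\kappa$ we thus have $\sum\kappa_j|\pi_j|^2\le2\|Y-\rho\|^2\le C$. Consequently $|s_x|\le C$ for every $x$, and $\|u_\mu-\bar u\|_\infty\le C\tau8^L=C2^{-L}$.

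Equation (2.1) now gives $q(u_\mu)_x=O(\tau^2)$ at free points, and $q(u_\mu)_x=\mu/(1+u_{\mu,x})+O(\tau^2)$ at the switches in question. Dividing by $\tau|x|$ yields (5.4) and (5.5). $\square$

### 5.3 The tent map

We call the levels $3k-2,3k-1,3k$ *block* $k$. Put
$$
\xi_0=t,\qquad\xi_{k+1}=36\,d'\cdot g_{3k}/\alpha_k-2,\qquad s_k^+(u)=s_{x_{3k-1}^\perp}(u),\qquad s_k^-(u)=s_{x_{3k-1}}(u).
$$

**Lemma 5.3.** *If $m_0$ and $\kappa$ are large enough, then*
$$
\big|\xi_{k+1}-(3|\xi_k|-2)\big|\le\frac{1+|\xi_k|}{100}\qquad(0\le k<n).\tag{5.6}
$$
*If $1\le k\le n$ and $\pm\xi_k\ge1/6$, then $s_k^\pm(u_\mu)\ge Z^{-2}$ and $s_k^\mp(u_\mu)\le Z^{-20}$.*

*Proof.* We measure the blocks by
$$
B_0=\frac{|g_0|+\kappa|\pi_0|+\kappa|\pi_1|}{\alpha_0},\qquad B_k=\max_{3k-2\le j\le3k}\frac{|g_j|+\kappa|\pi_{j+1}|}{\alpha_k},
$$
and put $N_k=\max_{0\le i\le n}10^{-|i-k|}(1+B_i)$. When treating block $k$, the symbol $\approx$ means equality up to an **absolute** multiple of $\varphi N_k$. Terms $O(Z^{-2})/\alpha_k$ are of this size for large $L$.

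*Step 1: removing the matrix $E$.* Let $i,j\ge0$ and $3k-2\le j\le3k+1$. The definition of $N_k$ and Lemma 4.3 give
$$\kappa|\pi_i|\le(10/\theta)^{|i-j|+1}\alpha_kN_k,\qquad|E_{ji}|\le C_*2^{-c_*\kappa(|i-j|-1)_+}.$$
For large $\kappa$ it follows that
$$
\sum_{i\ge0}|E_{ji}\pi_i|\le\varphi\alpha_kN_k.\tag{5.7}
$$
If $j\ge1$, then also $E_{j,-1}\pi_{-1}=O(Z^{-10})$. Furthermore, $|g_{3k+1}|\le10\theta\alpha_kN_k$ for $k<n$, where $\theta\le\varphi$, and $g_{3n+1}=O(Z^{-2})$ by (5.4). So (5.3) gives
$$
\frac{\kappa\pi_j}{\alpha_k}\approx\frac{g_j-g_{j-1}}{\alpha_k}\quad(j\ge1,\ 3k-2\le j\le3k+1),\qquad\frac{g_{3k+1}}{\alpha_k}\approx0.\tag{5.8}
$$

*Step 2: the case $k=0$.* Let $s=s_{x_{-1}}$. Lemma 5.2 gives $\pi_0=o(1)$ as $L\to\infty$, so $\pi_{-1}=sd'+o(1)$. By (5.3) and (5.5),
$$g_{-1}=(\kappa I+E_{-1,-1})sd'+o(1),\qquad s\,d'\cdot g_{-1}=\kappa t^2+o(1).$$
Hence $|s-t|\le C_*/\kappa$ and $|g_{-1}-\kappa td'|+|E_{0,-1}\pi_{-1}|\le C_*$.

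Divide (5.3) for $j=0$ by $\kappa$, and use (5.7) and $\alpha_0=o(1)$. For large $\kappa$ we obtain
$$12\kappa\pi_0/\alpha_0=\kappa_0\pi_0/\kappa\approx-td'.$$
Since $d'\cdot\mathbf s_0=0$, we have $d'\cdot\pi_0=d'\cdot\pi_1$. By (5.8), $\kappa\pi_1/\alpha_0\approx-g_0/\alpha_0$. Together with (5.4), this gives $g_0/\alpha_0\approx td'/12$. Thus the relations
$$
\xi_{k+1}\approx3|\xi_k|-2,\qquad B_k=O(|\xi_k|+\varphi N_k)\tag{5.9}
$$
hold for $k=0$, with absolute constants.

*Step 3: the case $k\ge1$.* Put
$$v=(d\cdot g_{3k-2},\ d'\cdot g_{3k})/\alpha_k,\qquad z=g_{3k-1}/\alpha_k,\qquad\zeta=\kappa\mathbf s_{3k-1}/\alpha_k.$$
By (5.8), $\kappa\mathbf s_j/\alpha_k\approx(2g_j-g_{j-1}-g_{j+1})/\alpha_k$ on the three levels of the block. Take the $d$-component for $j=3k-2$ and the $d'$-component for $j=3k$. Using (5.4) and $(d\cdot d')\alpha_{k-1}/\alpha_k=36$, we get
$$2v_1\approx d\cdot z+\xi_k,\qquad2v_2\approx d'\cdot z.$$
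The vectors $d,d'$ differ from the coordinate vectors by at most $\varphi$. Including the level $j=3k-1$, we arrive at
$$
2v\approx z+(\xi_k,0),\qquad\zeta\approx2z-v.
$$

The two switches $x_{3k-1},x_{3k-1}^\perp$ have $\omega_x\le CZ^{-40}$. So (5.5) implies $\min\{\hat x\cdot\zeta,\,2\hat x\cdot z\}\approx0$ for $\hat x\in\{e,e^\perp\}$. Hence $2z\approx\Pi v$, where
$$\Pi v=(e\cdot v)_+e+(e^\perp\cdot v)_+e^\perp.$$
It follows that $v\approx\frac14\Pi v+\frac12(\xi_k,0)$. The right-hand side is a contraction in $v$ with constant $1/4$, and substitution shows that its fixed point is $(7\xi_k,|\xi_k|)/12$. Therefore
$$
v\approx\tfrac1{12}(7\xi_k,|\xi_k|),\qquad z\approx\tfrac16(\xi_k,|\xi_k|),\qquad\zeta\approx\tfrac14(-\xi_k,|\xi_k|).\tag{5.10}
$$
With (5.4) and (5.8), this proves (5.9) for $k\ge1$.

*Step 4: the bound on $N_k$.* All implied constants in this step are absolute. For neighboring indices $i,i'$ in $\{0,\dots,n\}$, (5.9) gives $1+|\xi_{i'}|\le3(1+|\xi_i|)+O(\varphi N_i)$. Since $N_i\le10^{|i-k|}N_k$, induction on $|i-k|$ yields
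$$1+|\xi_i|\le10^{|i-k|}\big(1+|\xi_k|+O(\varphi N_k)\big).$$
The second part of (5.9) now shows $N_k=O(1+|\xi_k|+\varphi N_k)$. As $\varphi\le1/m_0$, we get $N_k=O(1+|\xi_k|)$ for large $m_0$. After increasing $m_0$, the errors in (5.10) and in the first part of (5.9) are at most $(1+|\xi_k|)/100$. This proves (5.6).

If $\xi_k\ge1/6$, then (5.10) gives $e^\perp\cdot\zeta\ge c$ and $e\cdot z\ge c$. The first inequality means $s_k^+\ge c\alpha_k\ge Z^{-2}$. The second, with (5.5), gives $s_k^-\le CZ^{-40}/\alpha_k\le Z^{-20}$. For $\xi_k\le-1/6$, the roles of $e$ and $e^\perp$ are exchanged. $\square$

## 6 Counting the steps

To $\mu=\bar\mu t^2$ with $t\in[1/32,8]$ we attach a word $\varepsilon(\mu)\in\{-1,0,1\}^n$. Its letter $\varepsilon_k$ is $\operatorname{sign}\xi_k$ if $|\xi_k|\ge1/6$, and $0$ otherwise. Two words are *compatible* if no position carries opposite nonzero letters.

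Let $u\in\mathcal N_Z(\mu)$, with $v$ as in Definition 2.1. Then $\omega_x|u_x-v_x|\le CZ\tau$ for all $x$. Lemma 5.2 implies
$$
\begin{aligned}
|u_x-\bar u_x|&\le1/2&&\text{at switches and pinned points},\\
\omega_x|u_x-\bar u_x|&\le CZ\tau&&\text{at pinned points},\\
1-|u_x|&\ge1/(4Z)&&\text{at free points}.
\end{aligned}\tag{6.1}
$$
The switches of the blocks satisfy $|x|\le CZ^{-20}$. So Lemma 5.3 gives
$$
\varepsilon_k(\mu)=\pm1\quad\Longrightarrow\quad s_k^\pm(u)\ge Z^{-4},\quad s_k^\mp(u)\le Z^{-18}.\tag{6.2}
$$

### 6.1 One smoothed Newton step

**Lemma 6.1.** *Let $\mu,\mu'\in[\bar\mu/1024,64\bar\mu]$ and $u\in\mathcal N_Z(\mu)$. If one step of Algorithm 1 with parameter $\mu'$ takes $u$ to $u^+\in\mathcal N_Z(\mu')$, then $\varepsilon(\mu)$ and $\varepsilon(\mu')$ are compatible.*

*Proof.* The vector $z=u+\delta u-\bar u$ solves
$$
(\beta'_{\mu'}(u)+T)z=f-S^*(S\bar u-y_d),\qquad f=-\nu\bar u+\mu'\big(b''(u)(u-\bar u)-b'(u)\big).
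$$
By (2.2) and (6.1), $|f|\le C\mu'Z\sqrt{b''(u)}$. By (5.1), $\|S\bar u-y_d\|\le C\tau Z^3\sqrt L$. Testing with $z$ gives
$$
\|\sqrt{b''(u)}\,z\|_2\le Z^4,\qquad\|Sz\|\le\tau Z^4.
$$
At a pinned point $x'$, the first bound implies $\sqrt{\omega_{x'}}|z_{x'}|\le Z^4|u_{x'}-\bar u_{x'}|$. With (6.1), we obtain $\omega_{x'}|x'||z_{x'}|\le C\tau Z^5$.

Let $x$ be a switch with element $K$ and bubble $\psi_x$. An inverse estimate gives
$$
\Big|\sum_{x'\in X\cap K}\omega_{x'}z_{x'}\psi_x(x')\Big|=|a(Sz,\psi_x)|\le C|x|^{-1}\|Sz\|.
$$
All other points of $K$ are pinned. Hence $|s_x(u+\delta u)|\le Z^6$.

Suppose the words are not compatible. By (6.2), some switch $x$ with $\bar u_x=-1$ has $s_x(u)\ge Z^{-4}$ and $s_x(u^+)\le Z^{-18}$. The numbers $r=1+u_x$ and $r^+=1+u_x^+$ are at most $1/2$. So (3.1) yields
$$
\frac{\mu'}{2r^+}\le-\beta_{\mu'}(u^+)_x\le C\mu'\,\frac{r+|z_x|}{r^2}.
$$
In terms of strengths, this says
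$$s_x(u^+)\ge c\,\frac{s_x(u)^2}{s_x(u)+Z^6}\ge cZ^{-14},$$
a contradiction for large $L$. $\square$

### 6.2 Proof of Theorem 3.2

Choose $c$ so small that $2^{cM}\le2^{n-1}\le Z$ for large $L$. It then suffices to treat $\Gamma=Z$.

By (5.6), $|\xi_k|<1/6$ implies $\xi_{k+1}\le-1.4$, and $|\xi_k|\ge1.4$ implies $\xi_{k+1}\ge1.4$. A word therefore contains at most one zero, and the letters after it are $-1,1,\dots,1$. For the same reason, the word is $(1,\dots,1)$ if $t\ge2$, and $(-1,1,\dots,1)$ if $t\le1/8$.

Define the rank
$$
\operatorname{rk}(\varepsilon)=\sum_{k=1}^n2^{n-k}\varepsilon_1\cdots\varepsilon_k.
$$
The two words just named have ranks $2^n-1$ and $1-2^n$.

A *completion* of a word replaces its zero, if there is one, by $1$ or $-1$. If the zero is at position $k$, this changes the rank by
$$\pm\big(2^{n-k}-(2^{n-k}-1)\big)=\pm1.$$
Compatible words have a common completion. Their ranks therefore differ by at most $2$.

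*(a)* Write $\mu_i=\bar\mu t_i^2$. Consider the part of the run from the last index with $t_i\ge2$ to the first with $t_i\le1/8$. Since $\sigma_i\ge1/16$, all its $t_i$ lie in $[1/32,8]$. By Lemma 6.1, the rank changes by at most $2$ per step. It passes from $2^n-1$ to $1-2^n$, so $N\ge2^n-1$.

*(b)* The functions $s_k^\pm$ are positive and continuous on the polygonal line. Subdivide the line so finely that each of them changes by at most a factor $2$ between consecutive points. To each subdivision point attach a parameter whose neighborhood contains it, using $4\bar\mu$ and $\bar\mu/64$ at the ends.

By (6.2), consecutive words are compatible. The ranks therefore visit the sets $\{4i-1,4i,4i+1\}$ for $i=2^{n-2},\dots,-2^{n-2}$, and the first visits occur in this order.

A word without zero has odd rank, congruent to $4\pm(2+\varepsilon_n)$ modulo $8$. If a word has its rank in the $i$-th set, all its completions have rank $4i\pm1$, and hence last letter $(-1)^i$. So the word itself has $\varepsilon_n=(-1)^i$. By (6.2), $s_n^+$ passes $2^{n-1}$ times, in alternating directions, between values at least $Z^{-4}$ and values at most $Z^{-18}$. As it is affine on each segment, there are at least $2^{n-1}$ segments. $\square$
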